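\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bzero}{\mathbf{0}}

\title{An Elementary Analysis of Lattice Coding for Secret Key Generation from Gaussian Markov Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider secret key generation by terminals whose Gaussian observations form a Markov tree and must be quantized at prescribed positive rates. Vatedka and Kashyap gave a key rate that nested lattices achieve from $N$ samples with complexity $O(N^{\alpha+1})$, where $\alpha\geq 1$ is a ratio of quantization rates and real operations have unit cost. We give a short, self-contained proof of their theorem. It uses no lattice goodness theorems, rate-distortion theory or algebraic codes. The lattice analysis rests on the mean and variance of the number of points of a random lattice in a ball. In the same cost model, the proof gives complexity $O(N^2)$ for every $\alpha$.
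\end{abstract}

\section{Introduction}
Suppose that $m$ terminals observe $N$ independent and identically distributed (iid) samples of a Gaussian vector, one component per terminal. By talking over a public channel, they wish to agree on a secret key (SK). This is a nearly uniform random variable about which the conversation reveals almost nothing. The figure of merit is the number of key bits per sample.

Csisz\'ar and Narayan~\cite{CN} determined the best key rate for finite alphabets, and Nitinawarat and Narayan~\cite{NN} did so for Gaussian sources. The latter also designed a nested lattice scheme for two terminals, one of which quantizes at a limited rate. Luzzi et al.~\cite{LLB} used lattices to attain the optimal two-terminal tradeoff when the public rate is limited instead. Vatedka and Kashyap~\cite{VK} limited the quantization rate at every terminal of a Markov tree. Their main theorem, restated below as Theorem~\ref{thm:main}, gives a key rate that nested lattices achieve in polynomial time.

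The proof in~\cite{VK}, which is the only one we know of, imports five results: the existence of nested lattices that are good for covering and for Gaussian channel coding~\cite{ELZ,KP}, a Gaussian approximation of dither noise~\cite{EZ}, a rate-distortion bound on quantizer entropy~\cite{NN}, a Reed-Solomon concatenation theorem~\cite{VKconcat}, and a privacy amplification lemma~\cite{NN}. Ordentlich and Erez~\cite{OE} provide simpler substitutes for the first two, in the form of weaker goodness theorems.

Our contribution is a proof that uses none of these results. We keep the architecture of~\cite{NN,VK} and make three changes.
\begin{itemize}
\item We show only that the quantization errors have, in the limit, the empirical second moments of Gaussian noise. Squared distances and Gaussian log-likelihoods are both quadratic, so this one fact serves for reliability and for secrecy.
\item The coarse lattices are cut out of the fine one by random parity checks, and act merely as hash functions. A union bound replaces goodness for channel coding.
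\item The lattice dimension does not grow with $N$, and the outer code has length $O(\log N)$. Exhaustive search is then fast enough for both.
\end{itemize}
The last change also removes $\alpha$ from the complexity. Its price is that we bound the error probability by $N^{-2}$, whereas the analysis in~\cite{VK} gives exponential decay. No speed of decay is part of the theorem.

The individual techniques have known sources. Binning with nested lattices is developed in~\cite{ZSE}. Counting points of random Construction-A lattices follows~\cite{Loeliger,ELZ,OE}, and the idea of working only with the power of the noise is central to~\cite{OE}. Our entropy bound is the change of measure used for pointwise converses in lossy compression~\cite{Kont}. Concatenation is due to Forney~\cite{Forney}, and a fixed inner dimension appears, with an outer expander code, in~\cite{VKconcat}. Our outer code comes from the Gilbert-Varshamov argument. The hashing lemma is a variant of those in~\cite{BBCM,Hayashi}. We prove each of these steps in the form needed.

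\section{Notation and Definitions}
Logarithms are to base $2$. Entropy and differential entropy are denoted by $H$ and $h$. We write $B(\bc,t)$ for the closed ball in $\R^n$ with centre $\bc$ and radius $\sqrt{nt}$. Ties between nearest points are broken lexicographically.

Let $T=(V,E)$ be a tree with $m\geq2$ vertices, and write $u\sim v$ for adjacent vertices. A family $(X_v)_{v\in V}$ is a \emph{Markov tree} if, for every $v$, any two sets of variables separated by $v$ in $T$ are conditionally independent given $X_v$. Once a root $r$ is chosen, $\pi(v)$ denotes the parent of $v\neq r$, and $V^*$ is the set of vertices that have a child. Thus $V^*$ contains $r$, and is what remains when the leaves of the rooted tree are deleted.

\section{Secret Key Generation from Quantized Gaussian Sources}
\subsection{The Problem}
Let $(X_v)_{v\in V}$ be a jointly Gaussian Markov tree with zero means, unit variances and correlations $\rho_{uv}=\E[X_uX_v]$. Terminal $v$ sees the $v$th component of $N$ iid copies. It is given a rate $R_v>0$, and retains only the output of a quantizer with at most $2^{NR_v}$ values. It then broadcasts a function of that output. Let $F\in\mathcal F$ be the collection of all broadcasts.

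A random variable $K\in\mathcal K$ is an $\epsilon$-SK if each terminal can compute it from $F$ and its own quantizer output with error probability below $\epsilon$, and
\[
\log|\mathcal K|-H(K)<\epsilon,\qquad I(K;F)<\epsilon .
\]
The two left-hand sides are nonnegative and add up to $\log|\mathcal K|-H(K|F)$, so it suffices to bound this sum. A rate $R$ is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some scheme yields an $\epsilon$-SK with $\log|\mathcal K|\geq N(R-\epsilon)$. As in~\cite{VK}, complexity is the number of binary operations needed to run the scheme, with $O(1)$ charged for each operation on real numbers.

\subsection{The Main Result}
For a given root $r$, define\footnote{In~\cite{VK}, these expressions are printed with $e^{2R_v}$ inside base-$2$ logarithms. The two bases are meant to agree, since the expressions are derived there by substituting $R_v=\frac12\log_2(1+1/\sigma^2)$, where $\sigma^2$ is the second moment of the quantizer. We use base $2$ for both.}
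\begin{multline*}
\cR_{\mathrm{ent}}=R_r\\+\sum_{v\in V^*\setminus\{r\}}\frac12\log\Big((2^{2R_v}-1)(1-\rho_{v\pi(v)}^2)+1\Big)
\end{multline*}
and
\begin{multline*}
\cR_{\mathrm{com}}=\sum_{v\in V^*}\max_{u\sim v}\frac12\log\Big((2^{2R_v}-1)(1-\rho_{uv}^2)\\
+1+\frac{\rho_{uv}^2\,2^{2R_v}}{2^{2R_u}-1}\Big).
\end{multline*}
Also let $\alpha=\max_{v\in V^*}R_v/\min_{v\in V^*}R_v\geq1$.

\begin{theorem}\label{thm:main}
For every Gaussian Markov tree source and all positive quantization rates, the key rate
\[
R_{\mathrm{key}}=\max_{r\in V}\,\{\cR_{\mathrm{ent}}-\cR_{\mathrm{com}}\}
\]
is achievable by a nested lattice coding scheme of complexity $O(N^2)$, and hence of complexity $O(N^{\alpha+1})$.
\end{theorem}

From now on, $r$ is a maximizing root. Sec.~\ref{sec:rate} puts the rate in a more convenient form, and Sec.~\ref{sec:scheme} shows how to achieve it.

\section{Remarks on the Achievable Rate}\label{sec:rate}
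\subsection{A Gaussian Reference Model}
Given positive numbers $s=(s_v)_{v\in V}$, let $Y_v=X_v+Z_v$, where the $Z_v\sim\mathcal N(0,s_v)$ are independent of each other and of the sources. For $u\sim v$, put $\beta_{uv}=\rho_{uv}/(1+s_u)$ and
\[
t_{uv}=\E(Y_v-\beta_{uv}Y_u)^2=1+s_v-\frac{\rho_{uv}^2}{1+s_u}.
\]
The broadcast rate and the storage rate of terminal $v$ will be close to
\[
a_v=\max_{u\sim v}\frac12\log\frac{t_{uv}}{s_v}
\quad\text{and}\quad
b_v=\frac12\log\frac{1+s_v}{s_v},
\]
respectively. Note that $0\leq a_v\leq b_v$. Finally, set
\[
J=h(Y_v:v\in V^*)-\sum_{v\in V^*}h(Z_v)
\]
and $\cR(s)=J-\sum_{v\in V^*}a_v$.

\subsection{Comparison with $R_{\mathrm{key}}$}
\begin{lemma}\label{lem:compare}
If $s_v=1/(2^{2R_v}-1)$ for all $v$, then $\cR(s)\geq R_{\mathrm{key}}$.
\end{lemma}
\begin{proof}
We have $t_{uv}\leq 1-\rho_{uv}^2+s_v+\rho_{uv}^2s_u$. Dividing by $s_v$, and using $1/s_v\leq2^{2R_v}$ in the last term, gives $\sum_{v\in V^*}a_v\leq\cR_{\mathrm{com}}$.

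Next, expand $h(Y_v:v\in V^*)$ by the chain rule, in order of distance from $r$. For $v\neq r$, the Markov property makes $Y_v$ independent of the earlier variables given $X_{\pi(v)}$. Its term is therefore at least $h(Y_v|X_{\pi(v)})$, and
\[
J\geq b_r+\sum_{v\in V^*\setminus\{r\}}\frac12\log\frac{1-\rho_{v\pi(v)}^2+s_v}{s_v}=\cR_{\mathrm{ent}}.\qedhere
\]
\end{proof}

The choice of $s$ in the lemma gives $b_v=R_v$. Now $\cR(s)$ is continuous, and $b_v$ is strictly decreasing in $s_v$. To prove Theorem~\ref{thm:main}, it is thus enough to achieve $\cR(s)$ with complexity $O(N^2)$ whenever $b_v<R_v$ for all $v$. We fix such an $s$. We may assume $\cR(s)>0$, since otherwise a constant key will do.

\section{The Secret Key Generation Scheme}\label{sec:scheme}
The samples are cut into \emph{blocks} of length $n$, and the blocks are collected into \emph{groups} of $\ell=\lceil\frac12\log N\rceil$. Leftover samples are discarded, which leaves $L=\ell\lfloor N/(n\ell)\rfloor$ blocks. The protocol has four steps.
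\begin{itemize}
\item \emph{Quantization:} Each terminal rounds each block to a shifted fine lattice, and stores the result modulo a coarse lattice.
\item \emph{Analog phase:} The terminals in $V^*$ announce their points modulo an intermediate lattice. Everyone decodes these points along the tree.
\item \emph{Digital phase:} The terminals in $V^*$ announce one syndrome per group, which repairs the few wrongly decoded blocks.
\item \emph{Key generation:} A linear map is applied to the reconciled data.
\end{itemize}
The terminals outside $V^*$ never transmit.

Put $c_0=J+2+\sum_{v\in V^*}(4+2R_v)$, and fix any $\delta>0$ so small that
\[
c_0\delta<\cR(s)\quad\text{and}\quad b_v+2\delta\leq R_v\ \text{ for all }v.
\]
In particular, $\delta<\min\{1,J\}$. We first analyze a single block with a random code as $n\to\infty$. In Sec.~\ref{sec:proof}, we freeze $n$ and the code, and let $N\to\infty$.

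\subsection{Nested Lattices}
Let $p$ be a prime between $n^2$ and $2n^2$. Let $k_v$ be the least integer with
\begin{equation}\label{eq:k}
p^{k_v}\operatorname{vol}B(\bzero,s_v)\geq(p/n)^n .
\end{equation}
It is positive for large $n$, because the ball then fits strictly inside a cube of side $p/n$. For each $v\in V$, draw the following uniformly, independently of each other and of the sources:
\begin{itemize}
\item an $n\times k_v$ matrix $G_v$ over $\Fp$;
\item a dither $\bd_v\in[0,p/n)^n$;
\item a $\lceil n(b_v+\delta)/\log p\rceil\times n$ matrix $A_v$ over $\Fp$.
\end{itemize}
We call this collection the \emph{code}. Let $A_v'$ consist of the first $\lceil n(a_v+\delta)/\log p\rceil$ rows of $A_v$. With congruences taken modulo $p$, define
\begin{align*}
\Lambda_v&=\{\bq/n:\ \bq\in\Z^n,\ \bq\equiv G_v\bw\text{ for some }\bw\in\Fp^{k_v}\},\\
\Lambda_v^a&=\{\lambda\in\Lambda_v:\ A_v'(n\lambda)\equiv\bzero\},\\
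\Lambda_v^b&=\{\lambda\in\Lambda_v:\ A_v(n\lambda)\equiv\bzero\}.
\end{align*}
These are scaled Construction-A lattices, and
\[
(p/n)\Z^n\subseteq\Lambda_v^b\subseteq\Lambda_v^a\subseteq\Lambda_v .
\]
Let $C_v=\Lambda_v+\bd_v$. The following estimate is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
For fixed $t>0$, and uniformly in $\bc\in\R^n$,
\begin{align}
\E\,|C_v\cap B(\bc,t)|&\leq 2^{o(n)}(t/s_v)^{n/2},\label{eq:mean}\\
\Pr[C_v\cap B(\bc,t)=\emptyset]&\leq 2^{o(n)}(s_v/t)^{n/2}.\label{eq:empty}
\end{align}
\end{lemma}

\subsection{Quantization}
Given a block $\x_v\in\R^n$, terminal $v$ finds the nearest point $\y_v\in C_v$. It stores only the \emph{label}
\[
W_v=A_v\,n(\y_v-\bd_v)\bmod p,
\]
which identifies the coset $\y_v+\Lambda_v^b$. We take $n$ large enough that $\log p\leq\delta n$. A label then has at most $n(b_v+2\delta)\leq nR_v$ bits, so the rate constraint holds.

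Let $\z_v=\y_v-\x_v$. The next lemma, proved in Appendix~\ref{app:gram}, is the link to the reference model.

\begin{lemma}\label{lem:gram}
The matrix of inner products of the $2m$ vectors $(\x_v,\z_v)_{v\in V}$, divided by $n$, converges in probability to the covariance matrix of $(X_v,Z_v)_{v\in V}$.
\end{lemma}

\subsection{Information Reconciliation: The Analog Phase}
Each $v\in V^*$ broadcasts the part of $W_v$ that comes from $A_v'$. This takes at most $n(a_v+2\delta)$ bits, and identifies the coset $\y_v+\Lambda_v^a$. Appendix~\ref{app:analog} shows that nearest-point decoding succeeds.

\begin{proposition}\label{prop:analog}
With probability tending to $1$, the following hold for all $v\in V$ and all $u\sim v$:
\begin{enumerate}
\item[(i)] $\y_v$ is the point of $\y_v+\Lambda_v^b$ nearest to $\bzero$;
\item[(ii)] $\y_v$ is the point of $\y_v+\Lambda_v^a$ nearest to $\beta_{uv}\y_u$.
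\end{enumerate}
\end{proposition}

Terminal $u$ uses (i) to estimate $\y_u$ from its stored label. It then applies (ii), edge by edge, along the path from $u$ to each $v\in V^*$. The necessary cosets are public, because every interior vertex of a path has a child and so belongs to $V^*$. Finally, it computes the labels of its estimates. When (i) and (ii) hold, every terminal correctly obtains
\[
W=(W_v:v\in V^*).
\]

\subsection{Information Reconciliation: The Digital Phase}
For $v\in V^*$, stack the $\ell$ labels of a group into one vector over $\Fp$. The \emph{weight} of such a vector is the number of blocks in which it is nonzero. There are fewer than $2^{\ell}2^{2\delta\ell nR_v}$ nonzero vectors of weight at most $2\delta\ell$. A uniformly random matrix with $j$ rows annihilates each of them with probability $p^{-j}$. Hence some matrix $S_v$ with $\lceil\ell(1+2\delta nR_v)/\log p\rceil$ rows annihilates none of them.

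Terminal $v$ broadcasts the product of $S_v$ with each of its stacked vectors. Since $1\leq\log p\leq\delta n$, this takes at most $2\delta n\ell(1+R_v)$ bits per group. The two phases together therefore satisfy
\begin{equation}\label{eq:F}
\log|\mathcal F|\leq nL\sum_{v\in V^*}\big(a_v+\delta(4+2R_v)\big).
\end{equation}

A terminal whose estimate of a stacked vector has error $\mathbf e$ can now compute $S_v\mathbf e$. It tries every set of at most $\delta\ell$ blocks, and uses Gaussian elimination to look for a vector $\mathbf e'$ supported there with $S_v\mathbf e'=S_v\mathbf e$. It subtracts the first solution found, if any. If $\mathbf e$ has weight at most $\delta\ell$, then a solution exists. Moreover, $\mathbf e'-\mathbf e$ is then a kernel vector of weight at most $2\delta\ell$, so $\mathbf e'=\mathbf e$. Thus up to $\delta\ell$ wrong blocks per group are corrected.

\subsection{Secret Key Generation}
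Let $U$ be the vector over $\Fp$ formed by the $L$ copies of $W$. The broadcast $F$ is a function of $U$. The key is $K=MU$, where $M$ is given by the following lemma.

\begin{lemma}\label{lem:hash}
Let $U$ be a random vector over $\Fp$ with probability mass function $P_U$, and let $F\in\mathcal F$ be a function of $U$. For every $\tau>0$ and every $q=p^\kappa$, there is a matrix $M$ with $\kappa$ rows such that $K=MU$ satisfies
\[
\log q-H(K|F)\leq 2q|\mathcal F|\tau+\Pr[P_U(U)>\tau]\log(1+q).
\]
\end{lemma}
\begin{proof}
The left side equals $\E\log\big(qP_{K|F}(MU|F)\big)$. Choose $M$ uniformly. Two distinct vectors then have the same image with probability $1/q$. So, for each value of $U$, the average of $P_{K|F}(MU|F)$ over $M$ is at most $P_U(U)/P_F(F)+1/q$. By Jensen's inequality, the average of the left side is at most
\[
\E\log\Big(1+q\,\frac{P_U(U)}{P_F(F)}\Big).
\]
This logarithm never exceeds $\log(1+q)$. When $P_U(U)\leq\tau$, it is also at most $2q\tau/P_F(F)$. Since $\E[1/P_F(F)]\leq|\mathcal F|$, the bound holds on average, and hence for some $M$.
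\end{proof}

\subsection{Joint Entropy of the Quantized Sources}
To apply Lemma~\ref{lem:hash}, we need typical values of $W$ to have small probability. Let $P$ be the probability mass function of $W$ given the code. Appendix~\ref{app:entropy} proves the following.

\begin{lemma}\label{lem:entropy}
With probability tending to $1$,
\begin{equation}\label{eq:entropy}
P(W)\leq2^{-n(J-\delta)}.
\end{equation}
\end{lemma}

\subsection{Achievable Rate and Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Call a block \emph{good} if it satisfies (i) and (ii) of Proposition~\ref{prop:analog} as well as (\ref{eq:entropy}), and \emph{bad} otherwise. Averaged over the code, the probability of a bad block tends to $0$. We can therefore fix one $n$ and one code, dithers included, for which this probability is at most $2^{-7/\delta}$. We use this code in every block. The scheme is now deterministic, and the blocks are iid.

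Let $\mathcal E$ be the event that some group has more than $\delta\ell$ bad blocks. A union bound over the groups and their sets of bad blocks gives
\[
\Pr[\mathcal E]\leq N\,2^{\ell}\,\big(2^{-7/\delta}\big)^{\delta\ell}=N2^{-6\ell}\leq N^{-2}.
\]
This one event controls both reliability and secrecy. Outside $\mathcal E$, the digital phase corrects all errors, so every terminal obtains $U$ and $K$. Also, outside $\mathcal E$, at least $(1-\delta)L$ blocks satisfy (\ref{eq:entropy}). As $P_U$ is a product over the blocks, and $(1-\delta)(J-\delta)\geq J-\delta(1+J)$, we then have
\[
P_U(U)\leq\tau:=2^{-nL(J-\delta(1+J))}.
\]

Let $q=|\mathcal K|$ be the largest power of $p$ not exceeding $2^{nL(\cR(s)-c_0\delta)}$. By (\ref{eq:F}) and the definition of $c_0$, we have $q|\mathcal F|\tau\leq2^{-\delta nL}$. Since $nL=N-O(\log N)$, Lemma~\ref{lem:hash} gives
\[
\log|\mathcal K|-H(K|F)\leq2^{1-\delta nL}+\frac{\log(1+q)}{N^{2}}=O(1/N).
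\]
So, for any $\epsilon>0$, the key $K$ is an $\epsilon$-SK for all large $N$. Its rate tends to $\cR(s)-c_0\delta$. As $\delta$ can be arbitrarily small, $\cR(s)$ is achievable. It remains to count operations.

\subsection{Computational Complexity}
Recall that $n$ and $p$ do not depend on $N$.
\begin{itemize}
\item \emph{Quantization and analog phase:} Every coset searched is a union of at most $p^n$ translates of $(p/n)\Z^n$. A nearest point is found by rounding coordinates in each translate. This costs $O(1)$ per block, and $O(N)$ in all.
\item \emph{Digital phase:} Each group needs $O(2^\ell)=O(\sqrt N)$ linear systems of size $O(\ell)$. The total cost is $O(N^{3/2}\log^2N)$.
\item \emph{Key generation:} Since $\cR(s)\leq J\leq\sum_v b_v$, both dimensions of $M$ are at most $N\sum_vR_v/\log p$. An operation in $\Fp$ costs $O(\log^2p)$, so computing $MU$ costs $O(N^2)$.
\end{itemize}
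The last step dominates for large $N$, and its implied constant depends on neither $s$ nor $\delta$. Theorem~\ref{thm:main} follows.\hfill$\square$

\appendices
\section{Counting Lattice Points}\label{app:count}
We prove Lemma~\ref{lem:count}. Write $n\bd_v=\bg+\boldsymbol\xi$, where $\bg\in\{0,\dots,p-1\}^n$ and $\boldsymbol\xi\in[0,1)^n$ are independent and uniform. Condition on $\boldsymbol\xi$, and let
\[
D=\{\bq\in\Z^n:\ (\bq+\boldsymbol\xi)/n\in B(\bc,t)\}.
\]
Consider the cubes of side $1/n$ centred at the points $(\bq+\boldsymbol\xi)/n$, $\bq\in D$. Their union lies between the two balls about $\bc$ with radii $\sqrt{nt}\pm1/\sqrt n$. Since $(1\pm1/(n\sqrt t))^n=\Theta(1)$, comparing volumes gives
\[
|D|=\Theta(1)\,n^n\operatorname{vol}B(\bzero,t),
\]
uniformly in $\bc$ and $\boldsymbol\xi$. For large $n$, the diameter of $B(\bc,t)$ is less than $p/n$, so the elements of $D$ are distinct modulo $p$.

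Let $\nu$ be the number of $\bw\in\Fp^{k_v}$ for which $G_v\bw+\bg$ is congruent to an element of $D$. Then $|C_v\cap B(\bc,t)|\leq\nu$, and the two sides vanish together. The vectors $G_v\bw+\bg$ are uniform on $\Fp^n$ and pairwise independent. Indeed, each is uniform given $G_v$, and the difference $G_v(\bw-\bw')$ is uniform when $\bw\neq\bw'$. Hence $\operatorname{Var}\nu\leq\E\nu$. The two sides of (\ref{eq:k}) differ by a factor of less than $p=2^{o(n)}$, so
\[
\E\nu=p^{k_v-n}|D|=2^{o(n)}(t/s_v)^{n/2}.
\]
This proves (\ref{eq:mean}). Chebyshev's inequality gives $\Pr[\nu=0]\leq1/\E\nu$, which proves (\ref{eq:empty}).\hfill$\square$

\section{Technical Proofs}
\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}
The dither is uniform modulo $(p/n)\Z^n\subseteq\Lambda_v$, so the law of the set $C_v$ is invariant under translations. It is also invariant under permutations and sign changes of the coordinates, since these preserve the laws of $G_v$ and of the dither modulo $(p/n)\Z^n$.

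Now $\z_v$ is the shortest vector of $C_v-\x_v$, and this vector is almost surely unique. It follows that the $\z_v$ are independent of each other and of the sources. Each is distributed as the shortest vector of $C_v$, and its law is invariant under permutations and sign changes.

Apply Lemma~\ref{lem:count} at $\bc=\bzero$, using (\ref{eq:mean}) for $t<s_v$ and (\ref{eq:empty}) for $t>s_v$. This shows that $\|\z_v\|^2/n\to s_v$ in probability. Let $\bw$ be any of the other $2m-1$ vectors. By symmetry, the unit vector $\z_v/\|\z_v\|$ has uncorrelated coordinates of mean square $1/n$. As it is independent of $\bw$,
\[
\E\,\frac{\langle\z_v,\bw\rangle^2}{\|\z_v\|^2\|\bw\|^2}=\frac1n .
\]
Both norms are $O(\sqrt n)$ in probability, so $\langle\z_v,\bw\rangle/n\to0$ in probability. Finally, $\langle\x_u,\x_v\rangle/n\to\rho_{uv}$ by the law of large numbers.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:analog}}\label{app:analog}
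We treat both parts together. Let $(\bc,t,A)$ be $(\bzero,1+s_v,A_v)$ for (i), and $(\beta_{uv}\y_u,t_{uv},A_v')$ for (ii). In either case, $\bc$ is independent of $C_v$, and $A$ is independent of $(\bc,C_v,\y_v)$. The number $j$ of rows of $A$ satisfies $p^j\geq2^{n\delta}(t/s_v)^{n/2}$.

By Lemma~\ref{lem:gram}, $\|\y_v-\bc\|^2/n\to t$ in probability. So $\y_v$ lies in $B=B(\bc,2^\delta t)$ with probability tending to $1$. When it does, decoding can fail only if another point $\y'\in C_v\cap B$ satisfies $A\,n(\y'-\y_v)\equiv\bzero$. For large $n$, the diameter of $B$ is less than $p/n$, so the integer vector $n(\y'-\y_v)$ is nonzero modulo $p$. Each $\y'$ therefore satisfies the congruence with conditional probability $p^{-j}$. By (\ref{eq:mean}), the probability of such a failure is at most
\[
p^{-j}\,2^{o(n)}(2^\delta t/s_v)^{n/2}\leq2^{-n\delta/2+o(n)}\to0.
\]
A union bound over the vertices and edges finishes the proof.\hfill$\square$

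\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
Here all tuples are indexed by $V^*$. Let $f_Z$ and $f_Y$ be the densities of $n$ iid copies of $(Z_v)$ and of $(Y_v)$, and put
\[
\phi(\x,\y)=f_Z(\y-\x)/f_Y(\y).
\]
Since $f_Y$ is the convolution of $f_Z$ with the law of the source block $\x$, we have $\E\,\phi(\x,\y')=1$ for every fixed $\y'$.

Condition on the code, and let $\psi(w)$ be the tuple of shortest vectors in the cosets labelled by $w$. Then
\[
\E\big[P(W)\,\phi(\x,\psi(W))\big]\leq\sum_wP(w)\,\E\,\phi(\x,\psi(w))=1 .
\]
By Markov's inequality, $P(W)\,\phi(\x,\psi(W))\leq n$ with probability at least $1-1/n$, whatever the code. Now remove the conditioning. By Proposition~\ref{prop:analog}(i), $\psi(W)=\y$ with probability tending to $1$. Hence, with probability tending to $1$,
\[
P(W)\leq n/\phi(\x,\y).
\]

Both densities are centred Gaussian. So $\frac1n\log\phi(\x,\y)$ is an affine function of the normalized inner products in Lemma~\ref{lem:gram}, with coefficients that do not depend on $n$. It therefore converges in probability to the value of this function at the covariance matrix of the reference model. That value is its expectation in the reference model, namely $h(Y_v:v\in V^*)-h(Z_v:v\in V^*)=J$. Since $\frac1n\log n\to0$, (\ref{eq:entropy}) holds with probability tending to $1$.\hfill$\square$

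\begin{thebibliography}{99}
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.
\bibitem{NN} S.~Nitinawarat and P.~Narayan, ``Secret key generation for correlated Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.
\bibitem{LLB} L.~Luzzi, C.~Ling, and M.~R. Bloch, ``Optimal rate-limited secret key generation from Gaussian sources using lattices,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~8, 2023.
\bibitem{VK} S.~Vatedka and N.~Kashyap, ``A lattice coding scheme for secret key generation from Gaussian Markov tree sources,'' arXiv:1601.05868, 2016.
\bibitem{ELZ} U.~Erez, S.~Litsyn, and R.~Zamir, ``Lattices which are good for (almost) everything,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~10, 2005.
\bibitem{KP} D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' arXiv:0707.3461, 2007.
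\bibitem{EZ} U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.
\bibitem{VKconcat} S.~Vatedka and N.~Kashyap, ``Improving the performance of nested lattice codes using concatenation,'' arXiv:1603.08236, 2016.
\bibitem{OE} O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good' pairs of nested lattices,'' arXiv:1209.5083, 2012.
\bibitem{ZSE} R.~Zamir, S.~Shamai, and U.~Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{Loeliger} H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.
\bibitem{Kont} I.~Kontoyiannis, ``Pointwise redundancy in lossy data compression and universal lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~1, 2000.
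\bibitem{Forney} G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.
\bibitem{Hayashi} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' arXiv:0904.0308, 2009.
\end{thebibliography}

\end{document}
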